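# Memorizing Wrong Labels in Multiclass Classification: The Price in Parameters and Test Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Teng and Zhang proved that a binary linear classifier that interpolates noisy labels under mild overparameterization has test error bounded away from zero. We determine how far this lower bound can be pushed with more than two classes. For Gaussian mixtures with many classes and a diffuse confusion matrix $T$, we characterize, to leading order, which sets of wrong labels a linear classifier can memorize at which class-wise test errors. Memorizing a sample of class $y$ under label $k$ costs $2\log(1/T_{yk})$ parameters of class $k$. Keeping the error on class $y$ at $\delta$ costs a further $2\log(1/\delta)$ parameters per sample, which the two classes can share. The lower bound holds for every weight matrix, and a construction matches it. With few classes and arbitrary noise, the best error is determined by the fractional arboricity of the graph of wrong labels.

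## 1 Introduction

A classifier that fits wrong labels makes errors on clean data, and additional parameters reduce this damage. Wen, Teng and Zhang (2023) quantified the damage for a mixture of two Gaussians. With $n$ samples, $p=rn$ parameters and flip rate $\rho$, the max-margin classifier has clean test error at least

$$\min\Big\{\Phi(-2),\ \frac{\rho}{cr}e^{-cr/\rho}\Big\},\tag{1}$$

where $\Phi$ is the standard normal distribution function. They use (1) to explain harmful overfitting on ImageNet and on the Penn Treebank.

These tasks have 1,000 and 10,000 classes. Their label noise is described by a confusion matrix, and each class has its own output weights. The single ratio $r/\rho$ in (1) cannot say whether some wrong labels cost more than others, or whether one class can use the spare parameters of another.

We answer both questions for linear classifiers. Our analysis gives the following statements, which Table 1 compares with (1).

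- With many classes, a wrong label costs two parameters per nat of surprisal. Only the class named by the label can supply them.
- Test accuracy costs two more parameters per nat, for every memorized label. Either the named class or the true class can supply them.
- These are the only obstructions. If no set of classes is charged more parameters than it owns, a suitable classifier exists.
- With few classes only the accuracy cost matters, and a set of $s$ classes can spend the parameters of $s-1$ of them.

| Setting | Clean error of interpolators | Source |
|---|---|---|
| Two classes | lower bound (1) | Wen et al. (2023) |
| Few classes, any noise | optimum $\exp(-p/(2\,\mathrm{arb}))$ | Theorem 3.2 |
| Many classes, symmetric diffuse noise | optimum $\exp(H-r/(2\rho))$ | Corollary 4.1 |
| Many classes, general diffuse noise | one inequality per set of classes | Theorem 3.1 |

*Table 1. Here $p$ is the dimension, $r$ the number of parameters per sample, $H$ the entropy of a wrong label, and $\mathrm{arb}$ the fractional arboricity. Optima are given to leading order in the exponent.*

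## 2 Related Works

The closest work is Wen et al. (2023), who derive (1) from the position of the mislabeled samples relative to their cluster mean. The lower bound in Theorem 3.2 extends that idea. Theorem 3.1 needs a different argument.

**Binary classification and regression.** Chatterji and Long (2021) prove benign overfitting under heavy overparameterization. Karhadkar et al. (2024) obtain error $\exp(-\Theta(p/\rho n))$ for linear models and leaky ReLU networks. Buna et al. (2026) give an interpolation lower bound for binary Gaussian mixtures. Muthukumar et al. (2020) study the best possible interpolator in regression, and we adopt that viewpoint.

**Multiclass classification.** Wang et al. (2021) and Wu and Sahai (2023) analyze specific interpolators with $p>n$. Loureiro et al. (2021) derive fixed-point equations for convex risk minimization with a fixed number of classes. Theorem 3.1 concerns all weight matrices, a growing number of classes, and $p\ll n$.

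**Storage capacity.** Nadal and Rau (1991) computed the capacity of the multiclass perceptron by methods of statistical physics. Barnfield et al. (2026) prove that a $d\times d$ linear associative memory stores $n$ associations up to the threshold $d^2=2n\log n$, which was also predicted by Giorlandino et al. (2026). The same constant 2 appears here. Those works ask whether all patterns of a uniform ensemble can be stored. They do not involve test error, unequal confusion probabilities, or the sharing of cost between classes.

**Techniques.** Our sampling of competitors follows Clarkson and Shor (1989). Our condition on sets of classes is of the type in Hakimi's (1965) orientation theorem, and we choose class scales as one fits a Bradley–Terry model (Zermelo, 1929). The construction in Theorem 3.2 uses radial isotropic position (Barthe, 1998; Forster, 2002).

## 3 Overfitting with More Than Two Classes

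### 3.1 Multiclass Gaussian Mixture Model

The true class $y\in[K]$ has law $\pi$. The feature is $x=\mu_y+\xi$, where $\xi\sim N(0,I_p)$ is independent of $y$. The observed label $\tilde y$ is independent of $\xi$ and satisfies $\mathbb P(\tilde y=k\mid y)=T_{yk}$. We draw $n$ independent samples.

A classifier $W$ has rows $w_1,\dots,w_K\in\mathbb R^p$, so it has $r=Kp/n$ parameters per sample. It *fits* sample $i$ if $w_{\tilde y_i}\cdot x_i>w_k\cdot x_i$ for all $k\ne\tilde y_i$, and it *interpolates* if it fits every sample. We write $\mathcal M(W)$ for the set of mislabeled samples that it fits. Its clean errors are

$$\mathcal L_y(W)=\mathbb P\big(w_k\cdot x\ge w_y\cdot x\text{ for some }k\ne y\mid y\big),\qquad \mathcal L(W)=\sum_y\pi_y\mathcal L_y(W).$$

Put $\ell=\log K$. Except in Theorem 3.2, limits are taken as $K\to\infty$.

**Assumption 1.**

- **A1.** $1\le r\le\ell^2$ and $p\ge K\ell^{14}$.
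- **A2.** The noise is diffuse: $T_{\max}:=\max_{k\ne y}T_{yk}=\ell^{-\omega(1)}$.
- **A3.** The means are orthogonal with common norm $\nu\ge K$. Uniformly in $k$, both $\mathbb P(y=k)$ and $\mathbb P(\tilde y=k)$ are $O(1/K)$. Also $r\to\infty$.

The lower bound uses only A1 and A2. It therefore allows arbitrary means and class frequencies and, by a change of variables, any common invertible covariance.

### 3.2 The Cost of a Set of Classes

For $k\ne y$, define the *surprisal* $\iota_{yk}=\min\{\log(1/T_{yk}),\ell\}$, and write $\iota_i=\iota_{y_i\tilde y_i}$. A classifier *attains the profile* $\lambda\in[0,\ell^2]^K$ if $\mathcal L_y(W)\le e^{-\lambda_y}$ for all $y$.

Given a profile $\lambda$ and a set $\mathcal M$ of mislabeled samples, the cost of $S\subseteq[K]$ is

$$B(S)=\sum_{i\in\mathcal M:\ \tilde y_i\in S}2\iota_i\ +\sum_{i\in\mathcal M:\ y_i,\tilde y_i\in S}2\lambda_{y_i}.$$

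The classes in $S$ own $|S|p$ parameters.

### 3.3 Main Theorems

**Theorem 3.1 (Many classes).** Fix $\varepsilon\in(0,1)$. The following statements hold with probability $1-o(1)$.

1. Assume A1–A2. For every $W$ and every profile $\lambda$ that it attains, there is a set $S^*$ of $O(K/(\varepsilon\ell))$ classes such that, with $\mathcal M=\mathcal M(W)$,
$$B(S)\le(1+\varepsilon)|S|p\qquad\text{for all }S\subseteq[K]\setminus S^*.$$

2. Assume A1–A3, and let $\mathcal M$ and $\lambda$ be chosen as functions of the labels $(y_i,\tilde y_i)_{i\le n}$. If
$$B(S)\le(1-\varepsilon)|S|p\qquad\text{for all }S\subseteq[K],$$
then some $W$ fits $\mathcal M$ and every correctly labeled sample, and attains $\lambda$.

The two conditions differ only by the factors $1\pm\varepsilon$ and a vanishing fraction of the classes.

The next theorem does not use Assumption 1. It covers the regime of Wen et al. in which $p/n$ is a large constant.

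**Theorem 3.2 (Few classes).** Let $K\ge2$, let $\pi$ and $T$ be arbitrary, and let $\varepsilon\in(0,1)$. Suppose $p\ge C(n+K)/\varepsilon^2$ for a suitable absolute constant $C$. For $D\in(0,\infty)^K$ put

$$B_0(S)=\sum_{i\in\mathcal M:\ y_i,\tilde y_i\in S}D_{y_i}^2.$$

With probability at least $1-2e^{-n/2}$, the following hold for all $D$.

1. If $\mathcal L_y(W)\le\Phi(-D_y)$ for all $y$, then $\mathcal M=\mathcal M(W)$ satisfies $B_0(S)\le(1+\varepsilon)(|S|-1)p$ for all nonempty $S$.

2. Suppose the means are orthogonal with common norm $\nu\ge15\sqrt K\max_yD_y/\varepsilon$. If $B_0(S)\le(1-\varepsilon)(|S|-1)p$ for all nonempty $S$, then some $W$ fits $\mathcal M$ and every correctly labeled sample, and has $\mathcal L_y(W)\le(K-1)\Phi(-D_y)$ for all $y$.

**Remark (Comparison with two classes).** View each mislabeled sample as an edge $\{y_i,\tilde y_i\}$, and let $N(S)$ count the edges inside $S$. The fractional arboricity of this multigraph is

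$$\mathrm{arb}=\max_{|S|\ge2}\frac{N(S)}{|S|-1}.$$

For means as in Statement 2, the least value of $\max_y\mathcal L_y$ among interpolators lies between

$$\Phi\big(-\sqrt{(1+\varepsilon)p/\mathrm{arb}}\big)\quad\text{and}\quad(K-1)\,\Phi\big(-\sqrt{(1-\varepsilon)p/\mathrm{arb}}\big).$$

For $K=2$ we have $\mathrm{arb}\approx\rho n$, which gives the form of (1). In general, $N$ wrong labels give $\mathrm{arb}=N/(K-1)$ when spread evenly over all pairs, $2N/K$ when spread evenly over a perfect matching, and $N$ when placed on one pair.

## 4 Examples

We evaluate Theorem 3.1 for three kinds of noise, each with a fixed overall rate $\rho\in(0,1/2)$ and uniform $\pi$.

- Noise is *symmetric* if $T_{yy}=1-\rho$ and the off-diagonal entries of every row and every column are a permutation of one list. Let $H$ be the entropy of that list after normalization.
- Noise is *uniform* if $T_{yk}=\rho/(K-1)$ for $k\ne y$. This is the symmetric case with $H=\log(K-1)$.
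- Noise is *one-way* if the classes form two halves, and each sample from the first half is relabeled, with probability $2\rho$, as a uniform class of the second half. All other labels are correct.

**Corollary 4.1.** Assume A1–A2, with means as in A3. Fix $\alpha>0$ and $\beta\ge0$. With probability $1-o(1)$:

1. Let the noise be symmetric and $r\sim2\alpha\rho H$. If $\alpha<1$, no classifier interpolates. If $\alpha>1$, the least error of an interpolator is $e^{-(\alpha-1+o(1))H}$.
2. Let the noise be one-way and $r\sim2\alpha\rho\log K$. If $\alpha<2$, no classifier interpolates. If $\alpha>2$, the least error of an interpolator is $K^{-(\alpha-1)+o(1)}$.
3. Let the noise be uniform and $r\ge1$ fixed. The largest number of wrong labels fitted by a classifier with $\mathcal L\le K^{-\beta}$ is
$$(1+o(1))\,\frac{Kp}{2(1+\beta)\log K}.$$

Part 1 replaces the exponential in (1) by $e^{H-r/(2\rho)}$ and shows that this exponent cannot be improved.

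Part 2 shows why one inequality is not enough. One-way noise has the same rate as uniform noise and, to leading order, the same entropy. Yet it needs twice as many parameters, and the best error is already about $1/K$ when interpolation first becomes possible.

Part 3 concerns mild overparameterization itself. With any constant number of parameters per sample, a many-class linear model can fit only a vanishing fraction of the wrong labels.

## 5 Challenges in Proving Theorem 3.1

The binary argument compares the label of a sample with its true class only, so it cannot detect surprisal. That cost comes from beating all the other classes. The standard estimate for a maximum of independent Gaussians does not apply, because the rows of $W$ may be strongly correlated and have very different norms. Uniform convergence over all $W$ also fails, because $Kp\ge n$.

We instead compare each label with a small random set of competitors. Their scores depend on a low-dimensional projection of $\xi$, and uniform convergence does hold for such projections. Given the projection, the scores of the label and of the true class depend on only two further coordinates. This leads to a bound for individual samples. Put $\tau=7\sqrt{\log\ell}$.

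**Proposition 5.1.** Under A1–A2, the following holds with probability $1-o(1)$. For every $W$ and every profile $\lambda$ that it attains, there are unit vectors $e_1,\dots,e_K$ such that all but $O(n/\ell^3)$ samples $i\in\mathcal M(W)$ satisfy

$$z_i\ge\sqrt{2\iota_i}-\tau,\qquad \sqrt{z_i^2+z_i'^2}\ge\sqrt{2\iota_i+2\lambda_{y_i}}-\tau,\tag{2}$$

where $z_i=e_{\tilde y_i}\cdot\xi_i$ and $z_i'=e_{y_i}\cdot\xi_i$.

The large projections of the samples on one unit vector have squares summing to at most about $p$. Adding up (2) then gives Statement 1.

For Statement 2, the difficulty is that the accuracy cost cannot be divided sample by sample. The division between classes $y$ and $k$ is dictated by the ratio of their scales, so only $K$ numbers are free. A convex potential shows that these suffice to balance all the loads. Once they are fixed, each class solves a separate feasibility problem.

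## 6 Conclusions and Discussions

With more than two classes, the ratio of parameters to wrong labels does not determine the price of interpolation. The price depends on how surprising the wrong labels are and on which classes they connect.

Several questions remain. We do not treat many classes with a mixture of diffuse and concentrated confusions. The logarithmic factors in Theorem 3.1 are too large to give numerical predictions at $K=1000$. Finally, our constructions use the true classes and means. They show that the lower bounds cannot be improved, but we do not show that a training algorithm attains them.

# Appendix

## A Detailed Proofs

Put $\theta=\ell^{-14}$. For large $K$ we have $e^{-(\tau-6)^2/2}\le\ell^{-20}$. By A2, $\tau^2=o(\iota_{yk})$ uniformly in $k\ne y$. Claims B.1–B.3 are stated and proved in Appendix B.

### A.1 Proof of Proposition 5.1

We work on the event of Claim B.1. On it, every *simple* event of probability $O(\ell^{-5})$ contains $O(n\ell^{-5})$ samples, even if the event is chosen after seeing the data. Fix $W$ and $\lambda$. Probabilities below refer to a fresh triple $(\xi,y,k)$, where $k$ is the observed label.

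**Step 1: sampling competitors.** For $J\subseteq[K]$ and $x=\mu_y+\xi$, define

$$q_{yk}=\mathbb P_\xi(w_k\cdot x>w_j\cdot x\ \ \forall j\in J),\qquad q'_{yk}=\mathbb P_\xi(w_k\cdot x>w_j\cdot x\ \ \forall j\in J\cup\{y\}).$$

Put each class in $J$ independently with probability $\theta$. Fix $x$ and order the classes by decreasing score. The class in position $t$ beats all of $J$ only if $J$ misses the first $t$ classes. The expected number of classes that beat $J$ is therefore at most $\sum_{t\ge1}(1-\theta)^t\le1/\theta$. If one of them also beats $y$, then $x$ is misclassified. Hence

$$\mathbb E_J\sum_kq_{yk}\le1/\theta,\qquad \mathbb E_J\sum_kq'_{yk}\le e^{-\lambda_y}/\theta.$$

By four applications of Markov's inequality, we can fix $J$ such that $|J|\le5\theta K$, at most $5\theta n$ samples have their observed label in $J$, and

$$\sum_{y,k}\pi_yq_{yk}\le5/\theta,\qquad\sum_{y,k}\pi_ye^{\lambda_y}q'_{yk}\le5/\theta.\tag{3}$$

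Discard the samples with observed label in $J$. At every remaining sample of $\mathcal M(W)$, the label beats $J\cup\{y_i\}$.

**Step 2: the first inequality.** Let $V_0=\mathrm{span}\{w_j:j\in J\}$. Let $V\supseteq V_0$ be any subspace of dimension at most $6\theta K$, with orthogonal projection $\Pi$. Write $w_k=\Pi w_k+\omega_ke_k$, where $\omega_k\ge0$ and $e_k\perp V$ is a unit vector. Set

$$s_{yk}=w_k\cdot\mu_y+\Pi w_k\cdot\xi.$$

Class $k$ has score $s_{yk}+\omega_k\,e_k\cdot\xi$, and $\omega_j=0$ for $j\in J$. For each integer $a\ge0$, consider the simple event

$$E_a=\big\{k\ne y,\ \ a\le\sqrt{2\iota_{yk}}-\tau+1,\ \ s_{yk}+\omega_ka>s_{yj}\ \ \forall j\in J\big\}.$$

Given $(y,k)$, this event depends only on $\Pi\xi$, so it is independent of $\{e_k\cdot\xi\ge a\}$. Together the two events imply that $k$ beats $J$. Thus

$$\mathbb P(E_a\mid y,k)\,\Phi(-a)\le q_{yk}.$$

For the pairs $(y,k)$ allowed in $E_a$, we have $(a+1)^2+(\tau-2)^2\le2\iota_{yk}$. Consequently

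$$\Phi(-a)\ge\tfrac13e^{-(a+1)^2/2}\ge\tfrac13\ell^{20}T_{yk}.$$

Summing with weights $\pi_yT_{yk}$ and using (3) gives $\mathbb P(E_a)\le15\ell^{-6}$.

A remaining sample with $e_{\tilde y_i}\cdot\xi_i<\sqrt{2\iota_i}-\tau$ lies in $E_a$ for $a=\lceil(e_{\tilde y_i}\cdot\xi_i)_+\rceil$. Only $O(\ell)$ values of $a$ occur. So the first inequality of (2) fails for $O(n\ell^{-4})$ samples, for any such choice of $V$ and $(e_k)$.

**Step 3: making the directions nearly orthogonal.** Let $f_k$ be the unit vectors of Step 2 for $V=V_0$. Let $V_1$ be spanned by the eigenvectors of $\sum_kf_kf_k^\top$ with eigenvalue above $1/\theta$, and let $\Pi_1$ project onto it. This matrix has trace $K$, so $\dim V_1\le\theta K$. Also $V_1\perp V_0$. The vectors $u_k=f_k-\Pi_1f_k$ satisfy

$$\sum_ku_ku_k^\top\preceq\theta^{-1}I.\tag{4}$$

From now on take $V=V_0\oplus V_1$ and $e_k=u_k/\|u_k\|$. If $u_k=0$, let $e_k$ be any unit vector orthogonal to $V$.

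Discard the exceptions of Step 2 for both $V_0$ and $V$. Also discard the samples in the simple event $\{\Pi_1f_k\cdot\xi>\tau\}$, whose probability is at most $\ell^{-20}$. Every remaining sample satisfies the first inequality of (2), and

$$\|u_{\tilde y_i}\|\,z_i=f_{\tilde y_i}\cdot\xi_i-\Pi_1f_{\tilde y_i}\cdot\xi_i\ge\sqrt{2\iota_i}-2\tau\ge1.$$

If the sample violates the second inequality of (2), then $z_i\le2\ell$, so $\|u_{\tilde y_i}\|\ge1/(2\ell)$.

By (4), for each $y$ at most $4\ell^6/\theta$ classes $k$ satisfy both $\|u_k\|\ge1/(2\ell)$ and $|e_k\cdot e_y|>\ell^{-2}$. Such pairs with $k\ne y$ form a simple event of probability at most $4\ell^{20}T_{\max}=O(\ell^{-5})$. Discard its samples too. Every remaining violator now has $|e_{\tilde y_i}\cdot e_{y_i}|\le\ell^{-2}$.

**Step 4: the second inequality.** For integers $a,a'\ge0$, let $E_{a,a'}$ be the simple event on which

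$$k\ne y,\qquad|e_k\cdot e_y|\le\ell^{-2},\qquad\sqrt{a^2+a'^2}\le\sqrt{2\iota_{yk}+2\lambda_y}-\tau+2,$$

$$s_{yk}+\omega_ka>s_{yj}\ \ \forall j\in J,\qquad s_{yk}+\omega_ka>s_{yy}-\omega_ya'.$$

Each remaining violator lies in $E_{a,a'}$ for $a=\lceil|z_i|\rceil$ and $a'=\lceil|z_i'|\rceil$.

Fix an allowed pair $(y,k)$ and let $Q=\{e_k\cdot\xi\ge a,\ e_y\cdot\xi\le-a'\}$. As in Step 2, independence gives

$$\mathbb P(E_{a,a'}\mid y,k)\,\mathbb P(Q)\le q'_{yk}.$$

In the plane spanned by $e_k$ and $e_y$, the set $Q$ contains the unit disc centered at $(a+2)e_k-(a'+2)e_y$. For large $K$, this disc lies within distance $\sqrt{a^2+a'^2}+4$ of the origin. Therefore

$$\mathbb P(Q)\ge\tfrac12\exp\Big(-\tfrac12\big(\sqrt{a^2+a'^2}+4\big)^2\Big)\ge\tfrac12\ell^{20}\,T_{yk}\,e^{-\lambda_y}.$$

By (3), $\mathbb P(E_{a,a'})\le10\ell^{-6}$. Only $O(\ell^2)$ pairs $(a,a')$ occur, so there are $O(n\ell^{-3})$ violators. ∎

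### A.2 Proof of Theorem 3.1, Statement 1

Let $I_k$ be the set of mislabeled samples with $k\in\{y_i,\tilde y_i\}$. Condition on the labels and apply Claim B.2 with $t=2\sqrt\ell$. With probability at least $1-1/K$, every class $k$ and every unit vector $e$ satisfy

$$\Big(\sum_{i\in I_k}(|e\cdot\xi_i|-\tau)_+^2\Big)^{1/2}\le\sqrt p+2\sqrt\ell+\ell^{-10}\sqrt{|I_k|}.$$

Take the vectors $e_k$ of Proposition 5.1. Since $\sum_k|I_k|\le2n\le2Kp$, Minkowski's inequality gives, for every $S$,

$$\sum_{k\in S}\sum_{i\in I_k}(|e_k\cdot\xi_i|-\tau)_+^2\le(1+o(1))|S|p+O(Kp/\ell).$$

Consider a sample that satisfies (2) and has $\tilde y_i\in S$. It contributes at least $(\sqrt{2\iota_i}-2\tau)^2$ to the left side. If also $y_i\in S$, it contributes at least $(\sqrt{2\iota_i+2\lambda_{y_i}}-3\tau)^2$. In both cases this is $1-o(1)$ times its contribution to $B(S)$.

The exceptional samples contribute $O(n\ell^{-3}\cdot\ell^2)=O(Kp/\ell)$ to $B(S)$. Hence

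$$B(S)\le(1+o(1))|S|p+O(Kp/\ell)\qquad\text{for all }S\subseteq[K].\tag{5}$$

Let $S^*$ maximize $B(S)-(1+\varepsilon)|S|p$. The maximum is nonnegative, so (5) gives $|S^*|=O(K/(\varepsilon\ell))$. For $S$ disjoint from $S^*$, the definition of $B$ and the choice of $S^*$ give

$$B(S)\le B(S\cup S^*)-B(S^*)\le(1+\varepsilon)|S|p.\qquad∎$$

### A.3 Proof of Theorem 3.1, Statement 2

By A1, A3 and Chernoff's bound, the following hold with probability $1-o(1)$, uniformly in $y\ne k$:

$$\#\{i:k\in\{y_i,\tilde y_i\}\}+\sum_iT_{y_ik}=O(n/K),\qquad\#\{i:(y_i,\tilde y_i)=(y,k)\}=O(T_{\max}n/K+\ell).\tag{6}$$

Condition on such labels. Put $d_{yk}^2=2\iota_{yk}$, $b_y^2=2\lambda_y+4$ and $p_0=(1-\varepsilon/2)p$. On quantities indexed by pairs, a subscript $i$ stands for $(y_i,\tilde y_i)$. Since $\iota_i\to\infty$ uniformly, the hypothesis gives

$$\sum_{i\in\mathcal M:\ \tilde y_i\in S}d_i^2+\sum_{i\in\mathcal M:\ y_i,\tilde y_i\in S}b_{y_i}^2<p_0|S|\qquad\text{for all }S\ne\emptyset.\tag{7}$$

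**Step 1: choosing the scales.** Define the continuous nondecreasing functions

$$\psi_{yk}(s)=\max\Big\{d_{yk}^2,\ \frac{d_{yk}^2+b_y^2}{1+e^{-s}}\Big\},$$

and let $\Psi_{yk}$ be an antiderivative. Consider the convex function

$$F(t)=\sum_{i\in\mathcal M}\big[\Psi_i(t_{\tilde y_i}-t_{y_i})+(d_i^2+b_{y_i}^2)\,t_{y_i}\big]-p_0\sum_kt_k.$$

Let $s\in[0,\infty)^K$ be nonzero. The asymptotic slope of $F$ in direction $-s$ is

$$p_0\sum_ks_k-\sum_{i\in\mathcal M}\big[d_i^2s_{\tilde y_i}+b_{y_i}^2\min(s_{\tilde y_i},s_{y_i})\big].$$

Integrating (7) over the level sets $S=\{k:s_k>u\}$ shows that this slope is positive. So $F$ attains its minimum over $(-\infty,0]^K$ at some point $t$. There $\partial_kF(t)\le0$ for all $k$.

Set $\sigma_k=e^{t_k/2}$, and define positive numbers $a_{yk},a'_{yk}$ by

$$a_{yk}^2=\psi_{yk}(t_k-t_y),\qquad a_{yk}^2+a_{yk}'^2=d_{yk}^2+b_y^2.$$

Define $c_k\in\mathbb R^n$ as follows. For $i\in\mathcal M$, put $c_{ik}=a_i$ if $k=\tilde y_i$ and $c_{ik}=-a_i'$ if $k=y_i$. All other entries are zero. The inequality $\partial_kF(t)\le0$ says exactly that

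$$\|c_k\|^2\le p_0.$$

For a fixed pair $(y,k)$, dropping its subscripts, the definitions also give

$$a'\le b,\qquad\sigma_ya\ge\sigma_ka',\qquad\text{and}\qquad\sigma_ya=\sigma_ka'\ \text{ unless }(a,a')=(d,b).\tag{8}$$

**Step 2: choosing the scores at the means.** Put $\beta_{yy}=b_y$, and for $k\ne y$ put

$$\beta_{yk}=\frac{\sigma_y}{\sigma_k}(b_y-a'_{yk})-a_{yk}.$$

We claim that $-a\le\beta_{yk}\le-d$. The first inequality follows from $a'\le b$. The second is an equality if $(a,a')=(d,b)$. Otherwise (8) and Cauchy–Schwarz give $a(\beta_{yk}+d)=ad+a'b-(a^2+a'^2)\le0$.

Let $m_k=\nu^{-2}\sum_y\beta_{yk}\mu_y$, so that $\|m_k\|\le2\ell/\sqrt K=o(1)$. We take

$$w_k=\sigma_k\bar w_k,\qquad\bar w_k=m_k+v_k,$$

with $v_k$ orthogonal to all the means. Class $k$ then has score $\sigma_k(\beta_{yk}+\bar w_k\cdot\xi)$ at $\mu_y+\xi$.

**Step 3: fitting the samples.** For each sample that is in $\mathcal M$ or is correctly labeled, we impose

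$$\bar w_k\cdot\xi_i\ \begin{cases}\ge a_i+1&i\in\mathcal M,\ k=\tilde y_i,\\ \le-a_i'&i\in\mathcal M,\ k=y_i,\\ \ge0&k=y_i=\tilde y_i,\\ \le d_{y_ik}&k\notin\{y_i,\tilde y_i\}.\end{cases}\tag{9}$$

Under (9), every class outside $\{y_i,\tilde y_i\}$ has score at most zero. A correct label has positive score. For $i\in\mathcal M$, the label has score above $\sigma_{y_i}(b_{y_i}-a'_i)\ge0$, while the true class has at most this score. So $W$ fits all these samples.

Fix $k$, and let $\mathcal C_k$ be the product of half-lines in (9). Let $g$ have independent centered Gaussian entries of variance at most 1. In the first three cases of (9), $g_i$ is within $|c_{ik}|+|g_i|$ of its half-line. In the fourth case,

$$\mathbb E(g_i-d_{y_ik})_+^2\le e^{-\iota_{y_ik}}\le T_{y_ik}+1/K.$$

By (6) and $n/K=p/r$,

$$\big(\mathbb E\,\mathrm{dist}(g,\mathcal C_k)^2\big)^{1/2}\le\|c_k\|+O(\sqrt{p/r}).$$

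Apply Claim B.3 in the $p-K$ dimensions orthogonal to the means. Use offsets $m_k\cdot\xi_i$, radius $R_k=\|c_k\|/\sqrt p+r^{-1/4}$, and deviation parameter $r^{-1/4}\sqrt p/2$. A union bound over $k$ shows that, with probability $1-o(1)$, all the systems (9) have solutions with $\|v_k\|\le R_k$.

**Step 4: the rows are nearly orthogonal.** Let $\zeta_k=p^{-1}\sum_ic_{ik}\xi_i$. Each $\zeta_k\cdot\zeta_j$ is an average of $p$ independent products of Gaussians of variance at most 1. By Bernstein's inequality, with probability $1-o(1)$,

$$\zeta_k\cdot\zeta_j=c_k\cdot c_j/p+o(1)\qquad\text{for all }k,j.$$

By (9), $\bar w_k\cdot\zeta_k\ge\|c_k\|^2/p$. Also $\|\bar w_k\|\le\|c_k\|/\sqrt p+o(1)$. Expanding the square gives $\|\bar w_k-\zeta_k\|=o(1)$.

For $k\ne j$, (6) and A2 give $|c_k\cdot c_j|=O(\ell^2)(T_{\max}n/K+\ell)=o(p)$. For large $K$, therefore, $\|\bar w_k\|^2\le1-\varepsilon/3$ and $|\bar w_k\cdot\bar w_j|\le\varepsilon/3$. In particular,

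$$\|a\bar w_k-a'\bar w_y\|^2\le a^2+a'^2\qquad(k\ne y).\tag{10}$$

**Step 5: the test error.** Take a fresh point of class $y$ and write $Z_k=\bar w_k\cdot\xi$. The event $Z_y\le-b_y$ has probability at most $e^{-b_y^2/2}$.

Suppose instead that $Z_y>-b_y$ and that class $k\ne y$ scores at least as high as $y$. By the definition of $\beta_{yk}$, this means

$$\sigma_k(Z_k-a)\ge\sigma_y(Z_y+a').$$

It follows that $a(Z_k-a)\ge a'(Z_y+a')$. Indeed, by (8), either $\sigma_ya=\sigma_ka'$, or else $\sigma_ya>\sigma_ka'$ and $Z_y+a'=Z_y+b_y>0$.

Thus $aZ_k-a'Z_y\ge a^2+a'^2$. By (10), this has probability at most $e^{-(d_{yk}^2+b_y^2)/2}$. Summing over $k$,

$$\mathcal L_y(W)\le e^{-b_y^2/2}\Big(1+\sum_{k\ne y}(T_{yk}+1/K)\Big)\le3e^{-\lambda_y-2}\le e^{-\lambda_y}.\qquad∎$$

### A.4 Proof of Theorem 3.2

Put $\eta=\varepsilon/10$, and let $\Xi$ be the $n\times p$ matrix with rows $\xi_i$. By the standard bounds on Gaussian singular values, with probability at least $1-2e^{-n/2}$ we have $\|\Xi\|\le(1+\eta)\sqrt p$, and the restriction of $\Xi$ to the orthogonal complement of the means has $n$-th singular value at least $(1-\eta)\sqrt p$.

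**Statement 1.** For $i\in\mathcal M(W)$, let $e$ be the unit vector along $w_{\tilde y_i}-w_{y_i}$. Then $\Phi(e\cdot\mu_{y_i})\le\mathcal L_{y_i}(W)$, so $e\cdot\mu_{y_i}\le-D_{y_i}$. Since $e\cdot x_i>0$, we get $e\cdot\xi_i>D_{y_i}$.

If $y_i,\tilde y_i\in S$, then $e$ lies in $\mathrm{span}\{w_k-w_j:k,j\in S\}$, which has dimension at most $|S|-1$. With $\Pi$ the projection onto this span,

$$B_0(S)\le\|\Xi\Pi\|_F^2\le(|S|-1)(1+\eta)^2p.$$

**Statement 2.** Give the edge $\{y,k\}$ of the complete graph on $[K]$ the weight $B_0(\{y,k\})/((1-\varepsilon)p)$. The total weight inside any nonempty $S$ is at most $|S|-1$. By Edmonds (1971), such a weight vector is a convex combination of forests, so it is dominated by a point of the spanning tree polytope. Mix that point with the barycenter of the polytope, in proportions $1-\eta$ and $\eta$. The result $c$ lies in the relative interior.

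Every point in the relative interior is the vector of edge marginals of a random spanning tree whose law is proportional to a product of positive edge weights $\omega_{yk}$ (Asadpour et al., 2010). Let $\Delta$ be the Laplacian with these weights, and let $u_k$ be the $k$-th column of $(\Delta^+)^{1/2}$. The points $u_k$ are affinely independent. Kirchhoff's formula gives $c_{yk}=\omega_{yk}\|u_k-u_y\|^2$.

Let $h_{yk}$ be the unit vector along $u_k-u_y$. Then

$$\sum_{\{y,k\}}c_{yk}h_{yk}h_{yk}^\top=(\Delta^+)^{1/2}\Delta(\Delta^+)^{1/2}\preceq I.$$

Put $t_i=(1+\eta')D_{y_i}h_{y_i\tilde y_i}$ for $i\in\mathcal M$ and $t_i=0$ otherwise, where $0<\eta'\le\eta$. It follows that

$$\sum_it_it_i^\top\preceq\frac{(1+\eta)^2(1-\varepsilon)}{1-\eta}\,p\,I.\tag{11}$$

Define $w_k=m_k+v_k$, where $m_k=-\nu^{-2}\sum_yD_y\|u_k-u_y\|\mu_y$. Here $v_k$ is the least-norm vector orthogonal to the means for which $w_k\cdot\xi_i=u_k\cdot t_i$ for all $i$.

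At a sample of class $y$, the score of class $j$ minus the score of class $y$ equals

$$(u_j-u_y)\cdot t_i-D_y\|u_j-u_y\|.$$

For a correctly labeled sample, this is negative for all $j\ne y$. For $i\in\mathcal M$, it is positive at $j=\tilde y_i$. By affine independence, it is negative for all other $j\ne y$ once $\eta'$ is small enough. So $W$ fits the required samples.

Finally, the triangle inequality gives $\|m_k-m_y\|\le(\varepsilon/15)\|u_k-u_y\|$. The vector $v_k$ depends linearly on its prescribed values $u_k\cdot t_i-m_k\cdot\xi_i$. So (11) and the singular value bounds give

$$\frac{\|w_k-w_y\|}{\|u_k-u_y\|}\le\frac{(1+\eta)\sqrt{1-\varepsilon}}{(1-\eta)^{3/2}}+\Big(1+\frac{1+\eta}{1-\eta}\Big)\frac{\varepsilon}{15}\le\Big(1-\frac\varepsilon5\Big)+\frac\varepsilon5=1.$$

Since $(w_y-w_k)\cdot\mu_y=D_y\|u_k-u_y\|$, each $k\ne y$ causes an error with probability at most $\Phi(-D_y)$. ∎

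### A.5 Proof of Corollary 4.1

Since $n/K\ge K$, Chernoff's bound shows that the per-class counts and surprisal sums used below are all within a factor $1+o(1)$ of their means. The mean surprisal of a mislabeled sample is $H+O(1)$ for symmetric noise and $\ell+O(1)$ for one-way noise. In the one-way case, write $H=\ell$. By A2, $\log\ell=o(H)$.

**Lower bounds.** Given $W$, put

$$\bar\lambda=\min\{\ell^2,\ (\log(1/\mathcal L(W))-2\log\ell)_+\}.$$

By Markov's inequality, all but $K/\ell^2$ classes have $\mathcal L_y\le e^{-\bar\lambda}$. Give these classes $\lambda_y=\bar\lambda$. Give the others, which hold $O(n/\ell^2)$ samples, $\lambda_y=0$.

If $W$ interpolates, (5) with $S=[K]$ gives $H+\bar\lambda\le(\alpha+o(1))H$. This proves the error lower bounds in parts 1 and 2, and excludes $\alpha<1$. For one-way noise, (5) with $S$ the second half gives $2\rho n\ell\le(1+o(1))Kp/2$, which excludes $\alpha<2$.

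In part 3, (5) with $S=[K]$ gives

$$2(1+\beta-o(1))\,\ell\,\big(|\mathcal M(W)|-O(n/\ell^2)\big)\le(1+o(1))Kp.$$

**Constructions.** Let $\mathcal M$ contain all mislabeled samples, and put $\lambda_y=(\alpha'-1)H$. Take $1<\alpha'<\alpha$ in part 1 and $2<\alpha'<\alpha$ in part 2.

For symmetric noise, bound $B(S)$ by charging each sample's whole cost to its label. For one-way noise, a sample contributes at most $\alpha'\ell$ for each of its two classes that lies in $S$. In both cases,

$$B(S)\le(\alpha'/\alpha+o(1))|S|p\qquad\text{for all }S.$$

Apply Statement 2 of Theorem 3.1, and let $\alpha'\uparrow\alpha$.

For part 3, apply part 1 to the first $\lfloor Kp/(2\alpha\rho\ell)\rfloor$ samples, and let $\alpha\downarrow1+\beta$. ∎

## B Technical Lemmas

Call a set of triples $(\xi,y,k)$ *simple* if it is defined by

$$(y,k)\in\mathcal A,\qquad c_k\cdot\xi+\alpha_{yk}>c_j\cdot\xi+\beta_{yj}\ \ \forall j\in J,\qquad c_k\cdot\xi+\gamma_{yk}>c'_y\cdot\xi,$$

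where the last condition may be omitted. The sets $\mathcal A\subseteq[K]^2$ and $J\subseteq[K]$ and the real arrays $\alpha,\beta,\gamma$ are arbitrary. The $K\times p$ matrices $(c_k)$ and $(c'_k)$ must have rank at most $6\theta K$.

**Claim B.1.** Under A1, with probability $1-o(1)$, the empirical frequency of every simple event is within $\ell^{-5}$ of its probability.

*Proof.* Write each low-rank matrix as a product of two thin matrices. Encode $\mathcal A$, $J$ and the optional omission by signs of further real parameters. Since $K\le\theta p$, this uses $m=O(\theta Kp)$ parameters. Membership of a given triple is a Boolean function of the signs of $O(K)$ polynomials of degree at most 2 in these parameters.

Such a class has VC dimension $O(m\log K)$ (Goldberg and Jerrum, 1995). By A1 this is $O(n\ell^{-11})$. The expected uniform deviation over a class of VC dimension $v$ is $O(\sqrt{v/n})$, which here is $O(\ell^{-11/2})$. Markov's inequality completes the proof. ∎

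Below, $G$ is an $N\times q$ standard Gaussian matrix, and $g\in\mathbb R^N$ and $h\in\mathbb R^q$ are independent standard Gaussian vectors. We use the bound $\mathbb E(|Z|-s)_+^2\le e^{-s^2/2}$, valid for $Z\sim N(0,1)$ and $s\ge0$.

**Claim B.2.** With probability at least $1-e^{-t^2/2}$,

$$\sup_{\|e\|=1}\mathrm{dist}\big(Ge,[-\tau,\tau]^N\big)\le\sqrt q+\sqrt{Ne^{-\tau^2/2}}+t.$$

*Proof.* The left side is the supremum of $a^\top Ge-\tau\|a\|_1$ over $\|a\|\le1$ and $\|e\|=1$. On this set,

$$\|ae^\top-a'e'^\top\|_F^2\le\|a-a'\|^2+\|e-e'\|^2.$$

By the Sudakov–Fernique inequality for processes with equal means, the expected supremum is at most that of $a\cdot g+e\cdot h-\tau\|a\|_1$. The latter equals $\mathbb E\,\mathrm{dist}(g,[-\tau,\tau]^N)+\mathbb E\|h\|$. The left side is 1-Lipschitz in $G$, so Gaussian concentration gives the claim. ∎

**Claim B.3.** Let $\mathcal C\subset\mathbb R^N$ be a product of closed half-lines, and let $o\sim N(0,s^2I)$ be independent of $G$. Suppose $R>0$, $R^2+s^2\le1$, $t\ge0$, and

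$$R\sqrt{q-1}\ge\big(\mathbb E\,\mathrm{dist}(\sqrt{R^2+s^2}\,g,\mathcal C)^2\big)^{1/2}+t.$$

Then, with probability at least $1-2e^{-t^2/4}$, some $v$ with $\|v\|\le R$ satisfies $Gv+o\in\mathcal C$.

*Proof.* The function $\psi(a)=\sup_{z\in\mathcal C}a\cdot(o-z)$ is finite and linear on a closed orthant, and infinite elsewhere. If no such $v$ exists, strict separation gives

$$\min_a\max_{\|e\|=1}\big[Ra^\top Ge+\psi(a)\big]<0,$$

where $a$ ranges over the unit vectors of that orthant.

Condition on $o$. Gordon's inequality, in the form of Thrampoulidis et al. (2015), bounds the probability of this event by twice the probability that

$$\min_a\big[R\,a\cdot g+R\|h\|+\psi(a)\big]\le0.$$

Since $R\,a\cdot g+\psi(a)\ge-\mathrm{dist}(Rg+o,\mathcal C)$, the latter event implies $R\|h\|-\mathrm{dist}(Rg+o,\mathcal C)\le0$. Unconditionally, this difference has mean at least $t$, and it is a $\sqrt2$-Lipschitz function of standard Gaussians. Gaussian concentration completes the proof. ∎
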